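\documentclass[fleqn,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\mum}{\mu_{\mathrm m}}
\newcommand{\Ealg}{E_{\mathrm{alg}}}
\newcommand{\hull}{\operatorname{hull}}

\begin{document}

\title{How to chart hierarchical landscapes:\\ widths and hulls of level sets in spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a low-energy configuration of a mixed spherical spin glass without field can be specified by $k$ continuous collective coordinates, for $1\ll k\ll N$. The best worst-case error is a nonlinear width of the sublevel set. At all but countably many energies above the ground state, its limit is given by Parisi's zero-temperature formula with the constraints imposed only below a certain overlap. The width stays positive down to the ground state exactly in a Gardner phase, that is, when the ground state solution is marginal on an interval of overlaps ending at one. The formula comes from a description of every basin at every energy. Up to an arbitrarily small shift in energy, the barycenters of the parts that no such coordinates can resolve form a sublevel set of an explicit function on the ball.
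\end{abstract}

\tableofcontents

\section{Introduction}

Mean-field landscapes are usually described by counting their stationary points. In the pure $p$-spin model the count comes with a simple picture: below a threshold energy, the level sets break into small pieces around minima \cite{CK,ABC}. In mixed models, minima and saddles coexist over a range of energies \cite{AB,FFR}, and the count says much less about shape. Kent-Dobias and Kurchan \cite{KK} gave a replica solution for the count in this case. They were motivated by two geometric questions: whether a general landscape has a meaningful threshold, and how a Gardner transition \cite{Gardner} shows itself above the equilibrium energy. They also proposed that broken replica symmetry reflects large basins, each containing many stationary points.

In this paper we measure the basins directly. Suppose that a configuration of energy density at most $E$ must be described by $k$ numbers that depend on it continuously, and then reconstructed from them. The numbers may depend on the disorder in any way. Call $w_k$ the smallest worst-case error, in units of the radius of the sphere. For any mixed spherical model with covariance $f$, with no external field and exponentially decaying coefficients, we prove that when $k\to\infty$ and $k/N\to0$,
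\begin{equation}\label{eq:intro}
  w_k^2\to1-q,\qquad\text{where}\qquad
  E=-\frac12\inf_\zeta\int_0^1dt\,\Big(f''(t)\zeta(t)+\frac1{\zeta(t)}\Big).
\end{equation}
The infimum is over positive functions that are concave and nonincreasing on $[0,q]$, and unconstrained beyond $q$. For $q=1$ this is the Parisi formula for the ground state $E_0$. For $q=0$ it is the algorithmic threshold $\Ealg=-\int_0^1\sqrt{f''}$. The result holds for $E_0<E<\Ealg$, except at the countably many energies where $q$ is not unique. Above $\Ealg$ the width tends to one. As $E$ decreases to $E_0$, the limiting width stays positive precisely when the ground state is in a Gardner phase.

Behind \eqref{eq:intro} is a statement that holds for each basin separately, at any energy. Consider the function on the unit ball
\begin{equation}\label{eq:V}
  V(m)=\frac1NH(\sqrt N m)-\int_{|m|^2}^1dt\,\sqrt{f''(t)} .
\end{equation}
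If $V(m)$ is below $E$ by a fixed margin, then no choice of $o(N)$ continuous coordinates resolves the level set around $m$: some set of configurations with identical coordinates has barycenter $m$. If $V(m)$ is above $E$ by a fixed margin, then a bounded number of coordinates rules this out. The second statement is the harder one. We obtain it by cutting the entire sphere into pieces of bands, centered at points of low $V$, such that only boundedly many pieces meet any ball of a fixed small radius.

The closest earlier work is due to Subag and to Huang and Sellke. Subag's Hessian descent \cite{SubagFRSB} gains exactly the integral in \eqref{eq:V}. Huang and Sellke \cite{HS,HSmulti} showed that $\Ealg$ is the last energy at which level sets contain densely branching ultrametric trees, and deduced that Lipschitz algorithms stop there. Subag's version of the Thouless--Anderson--Palmer (TAP) approach \cite{SubagTAP} describes the Gibbs measure by bands around points of the ball. These results concern finite families of configurations, or hold up to sets of small measure, whereas a width depends on every point of the level set. The deepest level sets of pure and nearly pure models are described in \cite{SubagGibbs,BSZ}, and overlaps near the ground state in \cite{AC}. Kent-Dobias has probed the topology of level sets through the Euler characteristic \cite{KDtop} and through persistent walks \cite{KDwalk}. We know of no earlier computation of their widths.

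We introduce the model in \S\ref{sec:model}, and in \S\ref{sec:eq} we recall what is needed about its ground state. In \S\ref{sec:results} we define widths and hulls and state the results. The decomposition into bands is built in \S\ref{sec:bands}, the matching obstruction in \S\ref{sec:trees}, and the two are combined in \S\ref{sec:assembly}. Four examples are treated in \S\ref{sec:examples}, and \S\ref{sec:interp} discusses the meaning of $V$.

\section{The model}\label{sec:model}

The Hamiltonian $H$ of the mixed $p$-spin model is the centered Gaussian function with covariance
\begin{equation}
  \overline{H(\mathbf s_1)H(\mathbf s_2)}=Nf\Big(\frac{\mathbf s_1\cdot\mathbf s_2}N\Big),
  \qquad f(q)=\frac12\sum_{p\ge2}a_pq^p .
\end{equation}
We assume throughout that the $a_p$ are nonnegative and not all zero, and that $\sum_p2^pa_p<\infty$. We rescale lengths and energies by setting $h(x)=H(\sqrt Nx)/N$. Configurations then lie on the unit sphere $\Sph$, which bounds the closed unit ball $\Ball\subset\R^N$. We also use the closed ball $\Ball_R$ of radius $R=5/4$, and we write $\bar x=x/\max(1,|x|)$ for the point of $\Ball$ nearest to $x$.

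At a point with $|x|^2=q$, the spectrum of $\nabla^2h$ is a semicircle of radius
\begin{equation}
  \mum(q)=\sqrt{4f''(q)},
\end{equation}
which is the marginal value of the stability parameter on the sphere through $x$. The function $\mum$ is continuous and nondecreasing. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. An event is \emph{overwhelming} if it has probability at least $1-e^{-cN}$ for all large $N$, for some $c>0$. No constant in this paper depends on $N$.

\begin{lemma}\label{lem:reg}
There is $L=L(f)\ge1$, and for every $\nu>0$ there are $K_0$ and $\delta_0>0$, such that with overwhelming probability, for all $x\in\Ball_R$,
\begin{align}
  &|h(x)|\le L,\qquad\|\nabla^jh(x)\|_{\mathrm{op}}\le L\quad(j=1,2,3),\label{eq:R1}\\
  &\big|\lambda_j(\nabla^2h(x))+\mum(|x|^2)\big|\le\nu\qquad(K_0\le j\le\delta_0N).\label{eq:R2}
\end{align}
\end{lemma}

This is essentially known \cite{SubagFRSB,HSlow}, and a proof is given in Appendix~\ref{sec:app}. We enlarge $L$ so that $L\ge R\mum(R^2)$. Then the function
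\begin{equation}
  V(x)=h(x)-\frac12\int_{|x|^2}^1dt\,\mum(t)
\end{equation}
of \eqref{eq:V} is $2L$-Lipschitz on $\Ball_R$ when \eqref{eq:R1} holds. It equals $h$ on $\Sph$. The sets of interest are
\begin{equation}
  S_E=\{s\in\Sph:h(s)\le E\},\qquad\Omega_E=\{m\in\Ball:V(m)\le E\}.
\end{equation}
For $s\in S_E$, let $S_E(s)$ and $\Omega_E(s)$ be their connected components containing $s$. We call $S_E(s)$ a \emph{basin}.

\section{Equilibrium}\label{sec:eq}

Call a function \emph{admissible on $[0,q]$} if it is continuous, strictly positive, concave and nonincreasing there. We use the zero-temperature Parisi formula in the form proved by Chen and Sen \cite{ChenSen} and by Jagannath and Tobasco \cite{JT}. Applied to the covariance $f(q\,\cdot)$ with $0<q\le1$, it states that almost surely and in mean
\begin{equation}\label{eq:parisi}
  \lim_{N\to\infty}\min_{|x|^2=q}h(x)=-\frac12\min_\zeta\int_0^qdt\,\Big(f''\zeta+\frac1\zeta\Big).
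\end{equation}
The minimum is over admissible functions, and it is attained at a unique $\zeta_q$. In the notation of \cite{KK}, $\zeta_1=r_d+\hat\beta\chi$ at the ground state. The integrand is minimized pointwise by the \emph{marginal solution} $\zeta=(f'')^{-1/2}$. Unless $f$ is quadratic, replica symmetry is broken continuously on any interval where $\zeta_q$ equals this function.

Subtracting $\int_q^1\sqrt{f''}$ from \eqref{eq:parisi} shows that $\min_{|x|^2=q}V(x)$ converges to
\begin{equation}\label{eq:e}
  e(q)=\Ealg-\min_\zeta\mathcal J_q(\zeta),\qquad
  \mathcal J_q(\zeta)=\frac12\int_0^qdt\,\Big(\sqrt{f''\zeta}-\frac1{\sqrt\zeta}\Big)^2 .
\end{equation}
This is the energy appearing in \eqref{eq:intro}. It has $e(0)=\Ealg$ and $e(1)=E_0$.

\begin{lemma}\label{lem:e}
The function $e$ is continuous and nonincreasing. For $q_1<q_2$, we have $e(q_1)=e(q_2)$ if and only if $\zeta_{q_2}$ is marginal on $[q_1,q_2]$. For every $\epsilon>0$, with overwhelming probability,
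\begin{equation}\label{eq:unif}
  \sup_{0\le q\le1}\Big|\min_{|x|^2=q}V(x)-e(q)\Big|\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
At fixed $q$ the minimum concentrates exponentially, by the Borell--TIS inequality. Under \eqref{eq:R1} it is $2L$-Lipschitz in $\sqrt q$. This gives the continuity of $e$, and \eqref{eq:unif} follows by using a finite grid.

Write $\zeta=\zeta_{q_2}$. Its restriction to $[0,q_1]$ is admissible, and the integrand in \eqref{eq:e} is nonnegative. Hence $e(q_2)\le e(q_1)$, and equality forces $\zeta$ to be marginal on $[q_1,q_2]$.

Conversely, suppose that $\zeta$ is marginal there. The case $q_1=0$ is immediate. Otherwise, let $\xi$ be admissible on $[0,q_1]$ with bounded slope. Such functions are uniformly dense among admissible ones. Continue $\xi$ along its tangent to $[0,q_2]$. Although $\xi$ may become negative, $\zeta+t(\xi-\zeta)$ is admissible for small $t>0$. Minimality of $\zeta$ then gives
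\begin{equation}
  0\le\int_0^{q_2}(f''-\zeta^{-2})(\xi-\zeta)=\int_0^{q_1}(f''-\zeta^{-2})(\xi-\zeta).
\end{equation}
Since $\mathcal J_{q_1}$ is convex, $\mathcal J_{q_1}(\xi)\ge\mathcal J_{q_1}(\zeta)=\mathcal J_{q_2}(\zeta)$. Thus $e(q_1)\le e(q_2)$.
\end{proof}

For $E\ge E_0$ define
\begin{equation}
  q(E)=\min\{q\in[0,1]:e(q)\le E\},\qquad w(E)=\sqrt{1-q(E)} .
\end{equation}
The function $w$ is nondecreasing and right-continuous. Let $q_G=q(E_0)$. By Lemma~\ref{lem:e}, $q_G$ is the left end of the largest interval $[q_G,1]$ on which $\zeta_1$ is marginal, and $q_G=1$ if there is no such interval. We say that the ground state is in a \emph{Gardner phase} if $q_G<1$.

\section{Landscape width}\label{sec:results}

\subsection{Widths and hulls}

Let $A\subset\Sph$ be compact. A \emph{chart with $k$ coordinates} is any continuous map $\varphi:A\to\R^k$. Its fibers are the sets of configurations that it fails to distinguish. The $k$th \emph{width} of $A$ is
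\begin{equation}
  w_k(A)=\inf_{\varphi,\psi}\;\max_{s\in A}\;|s-\psi(\varphi(s))|,
\end{equation}
where $\varphi$ is such a chart and $\psi:\R^k\to\R^N$ is continuous. This is the nonlinear width of DeVore, Howard and Micchelli \cite{DHM}, a close relative of the Alexandrov width. Taking $\psi=0$ shows that $w_k\le1$.

To record where the unresolved parts of $A$ lie, we define
\begin{equation}
  \hull_k(A)=\{m\in\Ball:\text{every chart with $k$ coordinates has a fiber whose convex hull contains $m$}\}.
\end{equation}
For $k=0$ this is the convex hull of $A$, and it shrinks as $k$ grows. Suppose that $m=\sum_it_is_i$ is a convex combination of points in one fiber, and let $y$ be their common reconstruction. Then $\sum_it_i|s_i-y|^2=1-|m|^2+|m-y|^2$. Therefore
\begin{equation}\label{eq:hullwidth}
  m\in\hull_k(A)\quad\Longrightarrow\quad w_k(A)^2\ge1-|m|^2 .
\end{equation}

\subsection{Results}

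\begin{theorem}[Hulls]\label{thm:hull}
For every $\epsilon>0$ there are $K$ and $\delta>0$ such that the following holds with overwhelming probability. For all $K\le k\le\delta N$ and all $E\in\R$,
\begin{equation}
  \Omega_{E-\epsilon}\subset\hull_k(S_E)\subset\Omega_{E+\epsilon},
\end{equation}
and for all $s\in S_{E-\epsilon}$,
\begin{equation}
  \Omega_{E-\epsilon}(s)\subset\hull_k(S_E(s))\subset\Omega_{E+\epsilon}(s).
\end{equation}
\end{theorem}

\begin{theorem}[Widths]\label{thm:width}
For every $\epsilon>0$ there are $K$ and $\delta>0$ such that the following holds with overwhelming probability. For all $K\le k\le\delta N$ and all $E\ge E_0+\epsilon$,
\begin{equation}\label{eq:width}
  1-q(E-\epsilon)\le w_k(S_E)^2\le1-q(E+\epsilon)+\epsilon .
\end{equation}
For all $E$ and all $s\in S_{E-\epsilon}$, the same bounds hold for $w_k(S_E(s))$ when $q(E)$ is replaced by $q_s(E)=\min\{|m|^2:m\in\Omega_E(s)\}$.
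\end{theorem}

\begin{corollary}\label{cor:main}
Let $k\to\infty$ with $k/N\to0$. If $E>E_0$ is a continuity point of $w$, then $w_k(S_E)\to w(E)$ in probability. The function $w$ has the following properties.
\begin{enumerate}
\item $w(E)=1$ if and only if $E\ge\Ealg$.
\item $w(E)\to\sqrt{1-q_G}$ as $E\downarrow E_0$. This limit is positive if and only if the ground state is in a Gardner phase.
\item $w$ jumps at $E>E_0$ if and only if there are $q_1<q_2$ with $e(q_2)=E$ and with $\zeta_{q_2}$ marginal on $[q_1,q_2]$.
\end{enumerate}
\end{corollary}

The corollary is immediate from Theorem~\ref{thm:width} and Lemma~\ref{lem:e}. The upper bounds in both theorems come from the following decomposition, which treats all energies at once.

\begin{theorem}[Bands]\label{thm:bands}
For every $\epsilon>0$ there are $\rho>0$ and $M<\infty$ such that the following holds with overwhelming probability. For every function $u:\Ball\to\Ball$ there is a map $m:\Sph\to\Ball$, with finitely many values, such that
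\begin{enumerate}
\item[(a)] $|(s-m(s))\cdot u(m(s))|\le\epsilon$ for all $s$;
\item[(b)] $m(s)\in\Omega_{h(s)+\epsilon}(s)$ for all $s$;
\item[(c)] $m$ takes at most $M$ values on any ball of radius $\rho$.
\end{enumerate}
\end{theorem}

We call the values of $m$ \emph{centers} and their preimages \emph{cells}. For $u(m)=m$, condition (a) says that each cell lies in the band $s\cdot m\approx|m|^2$ around its center. There may be exponentially many cells, but by (c) only boundedly many meet any ball of radius $\rho$.

\section{Decomposition into bands}\label{sec:bands}

By \eqref{eq:R2}, a small modification of $V$ is strictly convex at every point in all but boundedly many directions. We first prove a deterministic statement about such functions. Their sublevel sets are known to have the homotopy type of low-dimensional complexes (compare \cite{Sha}), but a homotopy gives no control of distances. We use instead the fact that a gradient step is a contraction up to an error of bounded rank. Mallet-Paret \cite{MP} used this mechanism to bound the dimension of invariant sets in Hilbert space. Here it is combined with a rule for choosing steps that preserves condition (a) exactly.

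\subsection{Functions that are convex in most directions}

\begin{proposition}\label{prop:det}
Given $G\ge1$, $K\in\mathbb N$ and $\nu,\kappa\in(0,1]$, there are $\rho>0$ and $M<\infty$ with the following property in every dimension $N$. Let $F\in C^2(\Ball_R)$ satisfy $|\nabla F|\le G$ and $\|\nabla^2F\|\le G$. Suppose that $\nabla^2F$ is $G$-Lipschitz in operator norm, and that it has at most $K$ eigenvalues below $\nu$ at each point. Suppose that $\Gamma=\{x\in\Ball_R:F(x)\le c\}$ lies in the ball of radius $9/8$. Then for every function $u:\Gamma\to\Ball$ there is a map $m:\Gamma\to\Gamma$ such that
\begin{enumerate}
\item[(i)] $|(x-m(x))\cdot u(m(x))|\le\kappa$;
\item[(ii)] $x$ is joined to $m(x)$ by a path in $\Ball_R$ on which $F\le F(x)+G\kappa$;
\item[(iii)] $m$ takes at most $M$ values on any ball of radius $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\rho=\min\{1/24,\nu/4G\}$. Decreasing $\kappa$ only strengthens the claim, so assume that $\kappa\le\rho$. Set $\eta=\rho/G$ and $\gamma=\nu\kappa/8$. For a linear subspace $W$, let $\Pi_W$ be the orthogonal projection onto $W^\perp$, and define
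\begin{equation}
  T_Wx=x-\eta\,\Pi_W\nabla F(x),\qquad
  \mathcal C_W=\{x\in\Gamma:|\Pi_W\nabla F(x)|\le\gamma\}.
\end{equation}
The step $T_W$ has length at most $\rho$ and is orthogonal to $W$. Let $x\in\Gamma$. Since $\eta G\le1$, Taylor's formula shows that $F\le F(x)$ along the step, and that
\begin{equation}\label{eq:descent}
  x\notin\mathcal C_W\quad\Longrightarrow\quad F(T_Wx)\le F(x)-\eta\gamma^2/2 .
\end{equation}
For each $W$, fix a maximal subset $\mathcal N_W\subset\mathcal C_W$ whose points are at mutual distance at least $\kappa$. Every point of $\mathcal C_W$ is within $\kappa$ of $\mathcal N_W$.

\emph{Step 1: two local counts.} We claim that there is a nondecreasing function $C(d)$, depending only on $G,K,\nu,\kappa$, such that whenever $\dim W\le d$ and the closed ball $B(z,\rho)$ meets $\Gamma$,
\begin{align}
  &T_W(B(z,\rho))\text{ is covered by $C(d)$ balls of radius $\rho$},\label{eq:count1}\\
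  &\mathcal N_W\text{ has at most $C(d)$ points in }B(z,2\rho).\label{eq:count2}
\end{align}
Note that $B(z,2\rho)\subset\Ball_R$, because $3\rho\le1/8$. Let $A=\nabla^2F(z)$. Let $Y$ be spanned by $W$ and the eigenvectors of $A$ with eigenvalue below $\nu$, and let $Q$ project onto $Y^\perp$. The quadratic form of $A$ lies between $\nu$ and $G$ on unit vectors of $Y^\perp$, so $\|Q(I-\eta A)Q\|\le1-\eta\nu$. Since $Q\Pi_W=Q$, the matrix
\begin{equation}
  Z=(I-\eta\Pi_WA)-Q(I-\eta A)Q
\end{equation}
has the form $X-QXQ$. It therefore has rank at most $2(d+K)$, and its norm is at most $3$. On $B(z,2\rho)$ the Hessian differs from $A$ by at most $2G\rho\le\nu/2$. Hence for $x,y$ in this ball,
\begin{equation}\label{eq:squeeze}
  |T_Wx-T_Wy-Z(x-y)|\le(1-\eta\nu/2)\,|x-y| .
\end{equation}
The vectors $Z(x-z)$ lie in a ball of radius $6\rho$ in a space of dimension at most $2(d+K)$. Divide that ball into $C(d)$ pieces of diameter less than $\eta\nu\kappa/4$.

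Take $y=z$ in \eqref{eq:squeeze}. For $x\in B(z,\rho)$, the point $T_Wx$ is within $(1-\eta\nu/2)\rho+\eta\nu\kappa/4\le\rho$ of $T_Wz+b$, where $b$ is a fixed point of the piece containing $Z(x-z)$. This proves \eqref{eq:count1}.

Now let $x,y\in\mathcal C_W\cap B(z,2\rho)$ correspond to the same piece. The map $T_W$ moves each of them by at most $\eta\gamma=\eta\nu\kappa/8$, so
\begin{equation}
  |x-y|<(1-\eta\nu/2)|x-y|+\eta\nu\kappa/4+\eta\nu\kappa/4 .
\end{equation}
Thus $|x-y|<\kappa$, which proves \eqref{eq:count2}.

\emph{Step 2: the assignment of centers.} Let
\begin{equation}
  \Gamma_j=\{x\in\Gamma:F(x)\le\min F+(j-1)\eta\gamma^2/2\}.
\end{equation}
Then $\Gamma_0$ is empty. The oscillation of $F$ is at most $3G$, so $\Gamma_j=\Gamma$ once $j\ge1+6G/\eta\gamma^2$. Suppose that $m$ has been defined on $\Gamma_j$ and satisfies (i)--(iii) there with a constant $M_j$. We start from $M_0=0$.

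For $x\in\Gamma_{j+1}\setminus\Gamma_j$, put $W_0=\{0\}$ and repeat the following for $i=0,1,\dots$
\begin{enumerate}
\item If $x\in\mathcal C_{W_i}$, let $m(x)$ be a point of $\mathcal N_{W_i}$ within $\kappa$ of $x$, and stop.
\item Otherwise $y_i=T_{W_i}x$ lies in $\Gamma_j$, by \eqref{eq:descent}, and has a center $m_i=m(y_i)$. If $u(m_i)\in W_i$, set $m(x)=m_i$ and stop.
\item Otherwise set $W_{i+1}=W_i+\R\,u(m_i)$.
\end{enumerate}
The centers that reach the third rule are distinct, since each enlarges the subspace. They are all values of $m$ on $B(x,\rho)\cap\Gamma_j$. The procedure therefore stops at some $i\le M_j$.

If it stops by the first rule, then (i) and (ii) hold because $|x-m(x)|\le\kappa$. If it stops by the second, then $x-y_i$ is orthogonal to $W_i$, which contains $u(m_i)$. So
\begin{equation}
  (x-m_i)\cdot u(m_i)=(y_i-m_i)\cdot u(m_i),
\end{equation}
and (i) is inherited from $y_i$ with no loss. Property (ii) is inherited by adding the segment from $x$ to $y_i$ to the path.

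\emph{Step 3: the number of centers.} Fix a ball $B$ of radius $\rho$ meeting $\Gamma$, and write $C=C(M_j)$. For any subspace $W$ of dimension at most $M_j$, \eqref{eq:count1} shows that $m$ takes at most $CM_j$ values on $T_W(B)\cap\Gamma_j$. So as $x$ ranges over $B$, each possible $W_i$ has at most $CM_j$ possible successors $W_{i+1}$. In total, at most $n_j=1+\sum_{i=1}^{M_j}(CM_j)^i$ subspaces occur. Each of them yields at most $CM_j$ centers by the second rule, and at most $C$ by the first rule, by \eqref{eq:count2}. Hence (iii) holds on $\Gamma_{j+1}$ with
\begin{equation}
  M_{j+1}=M_j+n_j\,C\cdot(M_j+1).
\end{equation}
Neither this recursion nor the number of levels involves $N$ or $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bands}}

Let $\nu=\min\{1/8,\epsilon/5L\}$, and work on the event of Lemma~\ref{lem:reg}. Define
\begin{equation}
  F(x)=h(x)-\frac12\int_{|x|^2}^1dt\,g(t),\qquad
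  g(t)=\sqrt{4f''(t)+\nu^2}+2\nu+\Lambda(t-1)_+^3 .
\end{equation}
Choose $\Lambda=\Lambda(L,\nu)$ so large that $F>L+1$ for $1+\nu\le|x|\le R$. We have $F=h$ on $\Sph$, and $V\le F+2\nu$ on $\Ball_R$. The function $g$ is $C^2$ and nondecreasing, so
\begin{equation}
  \nabla^2F=\nabla^2h+g\,I+2g'xx^T\succeq\nabla^2h+(\mum(|x|^2)+2\nu)I .
\end{equation}
By \eqref{eq:R2}, at most $K_0$ eigenvalues of $\nabla^2F$ lie below $\nu$. By \eqref{eq:R1}, the first three derivatives of $F$ are bounded by some $G=G(f,\nu)\ge1$. The set $\Gamma=\{F\le L\}$ contains $\Sph$ and lies in the ball of radius $1+\nu\le9/8$.

Apply Proposition~\ref{prop:det} with $\kappa=\nu/G$ and with the function $x\mapsto u(\bar x)$. Then replace each center by its nearest point in $\Ball$. This moves it by at most $\nu$, so (a) holds with error $\kappa+\nu\le\epsilon$. Property (c) is preserved, and it implies that there are finitely many centers.

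On the path from $s\in\Sph$ given by (ii) we have $F\le h(s)+\nu\le L+1$. The path therefore stays in the ball of radius $1+\nu$. Its projection onto $\Ball$ joins $s$ to its center, and on this projection $V\le h(s)+3\nu+2L\nu\le h(s)+\epsilon$. This is (b). \qed

\section{Trees of indistinguishable configurations}\label{sec:trees}

For the lower bounds we run Subag's Hessian descent \cite{SubagFRSB} outward from $m$, taking each step with both signs. There are so many possible directions that they can be chosen to make a given chart constant on all the endpoints. In this section we assume \eqref{eq:R1}, and for some $J\ge4$ and $\nu>0$,
\begin{equation}\label{eq:J}
  \lambda_J(\nabla^2h(x))\le-\mum(|x|^2)+\nu\qquad(x\in\Ball_R).
\end{equation}
Equivalently, the matrix
\begin{equation}
  A(x)=\nabla^2h(x)+(\mum(|x|^2)-2\nu)I
\end{equation}
has $\lambda_J\le-\nu$.

Let $|x|^2=t$ and $t+\tau\le1$. Call a unit vector $v$ \emph{good at $x$} if $v\cdot x=0$, $v\cdot\nabla h(x)=0$ and $v^TA(x)v\le0$. For good $v$ and $0\le\sigma\le\tau$, Taylor's formula gives
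\begin{equation}\label{eq:step}
  V(x\pm\sqrt\sigma\,v)-V(x)\le\frac\tau2\big[\mum(t+\tau)-\mum(t)\big]+\nu\tau+\frac L6\tau^{3/2}.
\end{equation}
Starting from $m$, any $n$ good steps of length $\sqrt\tau$, with $\tau=(1-|m|^2)/n$, end on $\Sph$. Summing \eqref{eq:step} shows that along the whole broken line
\begin{equation}\label{eq:sum}
  V\le V(m)+\Delta,\qquad\Delta=\nu+L/\sqrt n .
\end{equation}

\subsection{Choosing directions continuously}

\begin{lemma}\label{lem:select}
Let $X$ be a compact smooth manifold of dimension $d$, possibly with boundary. Let $\mathsf A(z)$, $z\in X$, be a continuous family of symmetric $N\times N$ matrices, each with at least $J'$ negative eigenvalues. If $d+\ell<J'$, there is a continuous map $v:X\times S^\ell\to\Sph$ with $v(z,-\theta)=-v(z,\theta)$ and $v^T\mathsf A(z)v<0$.
\end{lemma}

\begin{proof}
By compactness, $\lambda_{J'}(\mathsf A)\le-3b$ for some $b>0$. Take a smooth symmetric family $\mathsf A'$ with $\|\mathsf A-\mathsf A'\|\le b$, and let $P(z)$ be the positive part of $-bI-\mathsf A'(z)$. Then $P$ is Lipschitz and has at least $J'$ eigenvalues of size at least $b$. Moreover, $\mathsf A(z)$ is negative definite on the range of $P(z)$.

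Let $\Xi$ be an $N\times(\ell+1)$ matrix of independent standard Gaussians. For fixed $(z,\theta)$, the probability that $|P(z)\Xi\theta|\le t$ is $O(t^{J'})$ as $t\to0$. The space $X\times S^\ell$ has a $t$-net of size $O(t^{-d-\ell})$. If $P(z)\Xi\theta$ vanishes somewhere and $\|\Xi\|$ is bounded, then it is $O(t)$ at a point of the net. This has probability $O(t^{J'-d-\ell})$, which tends to zero. So for almost every $\Xi$ it never vanishes, and we take $v=P\Xi\theta/|P\Xi\theta|$.
\end{proof}

\subsection{The tree}

The topological step in the next proof is the Borsuk--Ulam theorem for binary trees, which Gromov and Memarian used to prove the waist inequality \cite{Gromov,Memarian}. We include the argument.

\begin{proposition}\label{prop:tree}
Suppose that $n(k+2)<J$. For every $m\in\Ball$ and every continuous $\varphi:\R^N\to\R^k$, there are $2^n$ points of $\Sph$, not necessarily distinct, with barycenter $m$ and with the same value of $\varphi$. Each of them is joined to $m$ within $\Omega_{V(m)+\Delta}$.
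\end{proposition}

\begin{proof}
Let $\ell=k+2$ and $\tau=(1-|m|^2)/n$. We define continuous maps $x_j:(S^\ell)^j\to\R^N$ for $0\le j\le n$, starting from $x_0=m$. Given $x_j$ with $j<n$, apply Lemma~\ref{lem:select} to the family $A(\bar x_j)$ on $(S^\ell)^j$. This is allowed because $(j+1)\ell<J$. Call the resulting map $v_{j+1}$, and put
\begin{equation}
  x_{j+1}(\theta_1,\dots,\theta_{j+1})=x_j(\theta_1,\dots,\theta_j)+\sqrt\tau\,v_{j+1}(\theta_1,\dots,\theta_{j+1}).
\end{equation}

Consider the rooted binary tree of depth $n$, which has $I=2^n-1$ inner vertices. Let $\mathcal X\cong(S^\ell)^I$ be the space of labelings of its edges by points of $S^\ell$ in which sibling edges have opposite labels. Let $\mathcal Y\cong(\R^\ell)^I$ be the analogous space with labels in $\R^\ell$. The automorphism group $\mathcal G$ of the tree has order $2^I$ and acts on both spaces by moving labels. It acts freely on $\mathcal X$, because every nontrivial automorphism exchanges some pair of sibling edges.

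Given a labeling in $\mathcal X$, assign to each vertex $a$ at depth $j$ the point $x_a$ obtained by evaluating $x_j$ on the labels from the root to $a$. If $b$ is a child of $a$, then $x_b=x_a+\sqrt\tau\,v_{ab}$ for a unit vector $v_{ab}$, and siblings have opposite vectors. Let $\langle\varphi\rangle_a$ be the average of $\varphi$ over the points assigned to the leaves descending from $a$. Give the edge $ab$ the new label
\begin{equation}
  \Psi_{ab}=\big(v_{ab}\cdot x_a,\;\;v_{ab}\cdot\nabla h(\bar x_a),\;\;\langle\varphi\rangle_b-\langle\varphi\rangle_a\big)\in\R^\ell .
\end{equation}
Siblings again receive opposite labels. So $\Psi$ is a continuous equivariant map from $\mathcal X$ to $\mathcal Y$. It defines a section of the vector bundle $(\mathcal X\times\mathcal Y)/\mathcal G$ over the closed manifold $\mathcal X/\mathcal G$, whose rank equals the dimension of its base.

A second equivariant map is obtained by dropping the last coordinate of each label. It vanishes, transversally, exactly when all labels are poles of $S^\ell$. There are $2^I$ such labelings, and they form one orbit. The bundle therefore has Euler number $1$ modulo $2$, and every continuous section has a zero.

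Take a labeling at which $\Psi=0$. The first component gives $|x_a|^2=|m|^2+j\tau$ at depth $j$. In particular $\bar x_a=x_a$, and the leaves lie on $\Sph$. With the second component, this shows that every step is good, so \eqref{eq:sum} applies. The remaining components show that $\varphi$ takes the same value at all leaves. Finally, each $x_a$ is the midpoint of its children, so the leaves have barycenter $m$.
\end{proof}

\subsection{Paths}

To treat individual basins, we need to know that passing through the ball does not connect basins that are well separated on the sphere.

\begin{proposition}\label{prop:path}
If $s,s'\in\Sph$ lie in one component of $\Omega_E$, then they lie in one component of $S_{E'}$ for every $E'>E+\Delta$.
\end{proposition}

\begin{proof}
Choose $E_1$ with $E<E_1<E'-\Delta$. The set $\{V<E_1\}$ is relatively open in $\Ball$, so it contains a path $x_0(t)$, $0\le t\le1$, from $s$ to $s'$. Let $\tau(t)=(1-|x_0(t)|^2)/n$, and let $\Lambda$ be large.

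Given a path $x=x_j(t)$ in $\Ball_R$, consider the matrices
\begin{equation}
  A(x)+\Lambda\big(xx^T+\nabla h(x)\nabla h(x)^T\big).
\end{equation}
They have at least $J-2\ge2$ negative eigenvalues. Lemma~\ref{lem:select} with $d=1$ and $\ell=0$ gives a continuous unit vector $v(t)$ on which they are negative. Then $v^TA(x)v<0$, and $(v\cdot x)^2+(v\cdot\nabla h)^2\le(L+2\nu)/\Lambda$. Put $x_{j+1}=x_j+\sqrt\tau\,v$.

These steps are good up to errors that vanish uniformly in $t$ as $\Lambda\to\infty$. So for large $\Lambda$ the paths stay in $\Ball_R$, and by the computation leading to \eqref{eq:sum},
\begin{equation}
  |x_n(t)|=1+o(1),\qquad V(x_n(t))\le E_1+\Delta+o(1).
\end{equation}
The endpoints do not move, since $\tau$ vanishes there. Thus for large $\Lambda$, $x_n/|x_n|$ is a path from $s$ to $s'$ in $S_{E'}$.
\end{proof}

\section{The hull and the width}\label{sec:assembly}

We now prove Theorems~\ref{thm:hull} and~\ref{thm:width}. Throughout, $A$ denotes either $S_E$ or a basin $S_E(s)$, and $\Omega'_{E'}$ denotes correspondingly $\Omega_{E'}$ or $\Omega_{E'}(s)$. We may assume that $\epsilon\le1$.

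\subsection{Lower bounds}

Take $\nu=\epsilon/8$, and take $n$ with $L/\sqrt n\le\epsilon/8$, so that $\Delta\le\epsilon/4$. By Lemma~\ref{lem:reg}, \eqref{eq:J} holds with $J=\lfloor\delta_0N\rfloor$. With $\delta=\delta_0/2n$, we have $n(k+2)<J$ for $k\le\delta N$ and large $N$.

Let $m\in\Omega'_{E-\epsilon}$, and let $\varphi$ be a chart on $A$. Extend it continuously to $\R^N$ by Tietze's theorem. The points given by Proposition~\ref{prop:tree} lie in $\Sph\cap\Omega'_{E-3\epsilon/4}$. They therefore lie in $A$: directly if $A=S_E$, and by Proposition~\ref{prop:path} if $A$ is a basin. They belong to one fiber and have barycenter $m$, so $m\in\hull_k(A)$. This proves the left inclusions in Theorem~\ref{thm:hull}.

For a basin, the lower bound on the width now follows from \eqref{eq:hullwidth}. For $S_E$, use \eqref{eq:unif} to find $m$ with $|m|^2=q(E-\epsilon)$ and $V(m)\le E-\epsilon/2$. Then apply the inclusion just proved with $\epsilon/2$ in place of $\epsilon$, followed by \eqref{eq:hullwidth}.

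\subsection{From cells to charts}

Apply Theorem~\ref{thm:bands} with an accuracy $\epsilon'$ and a function $u$, both chosen below. Let $A_1,A_2,\dots$ be the nonempty intersections of the cells with $A$, and let $m_1,m_2,\dots$ be their centers. By (b), all these centers lie in $\Omega'_{E+\epsilon'}$. For $0<r\le\rho$ and $y\in A$, set
\begin{equation}
  \chi_i(y)=\frac{(r-\operatorname{dist}(y,A_i))_+}{\sum_j(r-\operatorname{dist}(y,A_j))_+},\qquad
  \varphi(y)=\sum_i\chi_i(y)\,(i,i^2,\dots,i^{2M})\in\R^{2M}.
\end{equation}
The $\chi_i$ are continuous and sum to one. By (c), at most $M$ of them are nonzero at any point. Any $2M$ of the vectors $(i,i^2,\dots,i^{2M})$ are linearly independent, so $\varphi(y)$ determines all the $\chi_i(y)$. This has two consequences.
\begin{itemize}
\item Every fiber of $\varphi$ lies within distance $r$ of a single $A_i$.
\item The formula $\psi(\varphi(y))=\sum_i\chi_i(y)m_i$ defines a map on $\varphi(A)$. It is continuous because $A$ is compact, and it extends continuously to $\R^{2M}$.
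\end{itemize}
Hulls and widths decrease with $k$, so it is enough to prove the upper bounds for $k=2M$.

\subsection{Upper bounds}

For the hull, let $o\in\Ball\setminus\Omega'_{E+\epsilon}$ and put $d=\epsilon/4L$. Choose
\begin{equation}
  \epsilon'=d/3,\qquad r=\min\{\rho,d/3\},\qquad u(m)=\frac{m-o}{|m-o|},\qquad u(o)=0 .
\end{equation}
Every center satisfies $|m_i-o|>d$. Otherwise $V\le E+\epsilon'+2Ld\le E+\epsilon$ on the segment from $m_i$ to $o$, and $o$ would belong to $\Omega'_{E+\epsilon}$. By (a), every $y$ within distance $r$ of $A_i$ has
\begin{equation}
  (y-o)\cdot u(m_i)\ge|m_i-o|-\epsilon'-r>0 .
\end{equation}
Each fiber of $\varphi$ thus lies in an open half-space that does not contain $o$, and so $o\notin\hull_{2M}(A)$. The constant $M$ and the event of Theorem~\ref{thm:bands} do not depend on $u$, and hence not on $o$. This completes the proof of Theorem~\ref{thm:hull}.

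For the width, choose $\epsilon'=\epsilon/8$, $r=\min\{\rho,\epsilon/8\}$ and $u(m)=m$. For $y\in A_i$, (a) gives
\begin{equation}
  |y-m_i|^2=1-|m_i|^2-2(y-m_i)\cdot m_i\le1-|m_i|^2+\epsilon/4 .
\end{equation}
Moving $y$ by at most $r$ increases the left side by at most $5r$. By convexity of the squared norm,
\begin{equation}
  |y-\psi(\varphi(y))|^2\le1-\min_i|m_i|^2+\epsilon\qquad(y\in A).
\end{equation}
For a basin, $|m_i|^2\ge q_s(E+\epsilon)$ by definition. For $S_E$, \eqref{eq:unif} with accuracy $\epsilon/2$ gives $e(|m_i|^2)\le E+\epsilon$, and so $|m_i|^2\ge q(E+\epsilon)$. This completes the proof of Theorem~\ref{thm:width}. \qed

\section{Examples}\label{sec:examples}

Write $y=(f'')^{-1/2}$ for the marginal solution. Its second derivative has the sign of $3(f''')^2-2f''f''''$. By Corollary~\ref{cor:main}, when $E_0<\Ealg$ the width jumps at $\Ealg$ if and only if $a_2>0$ and $y$ is concave near zero.

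\subsection{Pure models}

For $f=\frac12q^p$ with $p\ge3$, homogeneity gives $V(m)-\Ealg=|m|^p\,[h(m/|m|)-\Ealg]$. Therefore $e(q)=\Ealg+q^{p/2}(E_0-\Ealg)$, and
\begin{equation}
  w(E)^2=1-\Big(\frac{\Ealg-E}{\Ealg-E_0}\Big)^{2/p}\qquad(E_0\le E\le\Ealg).
\end{equation}
Here $\Ealg$ is the classical threshold. Near the ground state,
\begin{equation}
  w^2\simeq\frac{2(E-E_0)}{\mu_0-\mum(1)},\qquad\mu_0=-pE_0 .
\end{equation}
This is the squared length of the longest axes of a harmonic well with stability $\mu_0$. The exact formula continues this estimate to the threshold, which is reached with the exponent $2/p$.

\subsection{The $3+16$ and $2+4$ models}

These are the two models studied in \cite{KK}. For $f=\frac12(q^3+\frac1{16}q^{16})$, at $q=1$ we have $3(f''')^2=34992$ and $2f''f''''=28665$. So $y$ is strictly convex near $1$ and cannot agree there with the concave $\zeta_1$. Hence $q_G=1$, and the width vanishes at the ground state. Since $a_2=0$, the width reaches one continuously at $\Ealg=-1.27514\ldots$. According to \cite{KK}, minima dominate only below $E_{\mathrm{th}}=-1.28757\ldots$. On the way down, the level set therefore loses its full width while saddles are still the most common stationary points.

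For $f=\frac12(q^2+\frac1{16}q^4)$, we have $3(f''')^2-2f''f''''=\frac98q^2-\frac32<0$ on $[0,1]$. So $y$ is admissible, $e$ is constant, and $q_G=0$. At every fixed $E>E_0$, the origin belongs to $\hull_{\lfloor\delta N\rfloor}(S_E)$ for some $\delta>0$, with overwhelming probability. Every chart with that many coordinates has a fiber that fits in no open hemisphere.

\subsection{A Gardner phase with intermediate width}

Take $f''=1+bq+\frac12q^3$ with $b>0$ small, which is a $2+3+5$ model. Then $y''$ has the sign of $b^2-2q+bq^2+\frac54q^4$. This has a single zero $q_*$ in $(0,1)$, and it is simple. So $y$ is strictly convex before $q_*$ and strictly concave after it. We show that $0<q_G<1$.

Let $l_r$ minimize $\mathcal J_r$ among positive affine functions on $[0,r]$. It exists, is unique, and depends continuously on $r$ and $b$. The function $f''-l_r^{-2}$ has the sign of $l_r-y$, and is orthogonal on $[0,r]$ to all affine functions. So $l_r-y$ changes sign at least twice in $(0,r)$.

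For $r=q_*$, convexity then gives $y(r)>l_r(r)$. For $r=1$ and $b=0$, strict concavity gives $y(1)<l_1(1)$, and this persists for small $b$. Hence $y(r)=l_r(r)$ for some $r\in(q_*,1)$. By Rolle's theorem, $l_r-y$ has at most three zeros counted with multiplicity. Its zeros are therefore simple, its signs on $[0,r)$ are $-,+,-$, and $y'(r)<l_r'<0$.

It follows that the function $\zeta$ equal to $l_r$ on $[0,r]$ and to $y$ on $[r,1]$ is admissible. For any concave $\xi$, subtracting the chord through the two interior zeros shows that $\int_0^1(f''-\zeta^{-2})\xi\ge0$. Equality holds for $\xi=\zeta$. By convexity of $\mathcal J_1$, we conclude that $\zeta=\zeta_1$ and $q_G=r$. Level sets arbitrarily close to the ground state thus have limiting width at least $\sqrt{1-r}>0$, although $E_0<\Ealg$.

\section{Interpretation}\label{sec:interp}

The function $V$ has the form of a TAP free energy at zero temperature. In Subag's construction \cite{SubagTAP}, the correction to the energy of a center $m$ with $|m|^2=q$ is the ground state energy of a spherical model on its band. That model has covariance
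\begin{equation}
  f(q+(1-q)t)-f(q)-(1-q)f'(q)\,t ,
\end{equation}
and the correction in $V$ is its algorithmic threshold. The band may contain many configurations deeper than $V(m)$. Theorem~\ref{thm:hull} says that those deeper by a fixed margin are too loosely attached to one another to hold $m$ in their hull. It also says that the hulls of the level sets on the sphere determine $V$ throughout the ball, to any fixed accuracy.

This gives a signature of Gardner behavior that applies at any energy. Fill a basin to a small height above its bottom. By Theorem~\ref{thm:width}, it has macroscopic width if and only if the corresponding valley of $V$ reaches a macroscopic distance into the ball, up to the stated shifts in energy. The width of an ordinary stable minimum vanishes with the height. If instead $V$ has a valley whose minimum is at an interior point $m$, then the associated basin has width at least $\sqrt{1-|m|^2}$ at every fixed positive height above $V(m)$. At such a point
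\begin{equation}
  \nabla h(m)+\mum(|m|^2)\,m=0 ,
\end{equation}
so $m$ is a marginal stationary point of the model on the sphere of radius $|m|$. This suggests that the large basins proposed in \cite{KK} should be counted through the complexity of marginal points for the covariances $f(q\,\cdot)$ with $q<1$. We have not carried out that count.

\section{Conclusion}

We have determined the hulls and widths of the sublevel sets of mixed spherical spin glasses, and of each of their basins, for a large but subextensive number of coordinates. The Parisi ground state and the algorithmic threshold are the two ends of one curve $e(q)$, and this curve gives the width at the energies between them.

Theorems~\ref{thm:hull} and~\ref{thm:bands}, and the statement about basins in Theorem~\ref{thm:width}, use the disorder only through \eqref{eq:R1} and \eqref{eq:R2}. They therefore remain true if one adds an external field, or a planted signal given by a fixed smooth function of finitely many overlaps, since this changes the Hessian by a matrix of bounded rank.

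Several questions remain. The number of coordinates produced by \S\ref{sec:bands} is independent of $N$, but it is a tower of exponentials in $1/\epsilon$, and we expect the truth to be much smaller. The widths for small fixed $k$, which are related to ordinary percolation, are not determined here. Neither are those for $k$ comparable with $N$. Finally, the width concerns the worst part of a level set, and does not by itself predict where a physical dynamics stops.

\appendix

\section{The spectrum of the Hessian}\label{sec:app}

We prove Lemma~\ref{lem:reg}. The bounds \eqref{eq:R1} hold with overwhelming probability by \cite[Corollary 59]{BSZ}, applied to the covariance $f(R^2\,\cdot)$, whose coefficients still decay exponentially.

For fixed $x$, restrict $\nabla^2h(x)$ to a hyperplane orthogonal to $x$. Differentiating the covariance shows that the restriction has the law of $\sqrt{f''(|x|^2)\,n/N}\;X$, where $n=N-1$ and $X$ is an $n\times n$ GOE matrix with off-diagonal variance $1/n$. A function of $X$ that is $\Lambda$-Lipschitz in the Frobenius norm deviates from its mean by $t$, in a given direction, with probability at most $e^{-nt^2/4\Lambda^2}$. Fix $b\in(0,1)$.

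The sum of the lowest $K$ eigenvalues of $X$ is $\sqrt K$-Lipschitz. Its mean is at least $K\,\mathbb E\lambda_1(X)\ge-2K$ \cite{DS}. Hence
\begin{equation}\label{eq:a1}
  \mathbb P\big(\lambda_K(X)<-2-b\big)\le e^{-nKb^2/4}.
\end{equation}

Next let $\omega(\lambda)=\min\{b,(-2+b-\lambda)_+\}$. The function $\operatorname{Tr}\omega(X)$ is $\sqrt n$-Lipschitz. By the semicircle law, its mean is at least $c_bn$ for large $n$, with $c_b>0$. If $\lambda_j(X)>-2+b$ for some $j\le c_bn/2$, then $\operatorname{Tr}\omega(X)\le c_bn/2$. Hence
\begin{equation}\label{eq:a2}
  \mathbb P\big(\lambda_{\lfloor c_bn/2\rfloor}(X)>-2+b\big)\le e^{-c_b^2n^2/16}.
\end{equation}

By interlacing, these bounds pass to the full Hessian with a shift of the index by at most one. Choose $b$ with $b\sqrt{f''(R^2)}\le\nu/4$. Take a net of $\Ball_R$ whose mesh is so small that, under \eqref{eq:R1}, the Hessian and $\mum(|x|^2)$ each vary by at most $\nu/4$ between any point and the net. The net can be chosen with at most $e^{CN}$ points, where $C=C(f,\nu)$. For $K$ large, \eqref{eq:a1} and \eqref{eq:a2} survive a union bound over it. This gives \eqref{eq:R2} with $K_0=K+1$ and $\delta_0=c_b/4$. \qed

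\begin{thebibliography}{99}

\bibitem{KK} J. Kent-Dobias and J. Kurchan, How to count in hierarchical landscapes: a `full' solution to mean-field complexity, Phys. Rev. E \textbf{107}, 064111 (2023), arXiv:2207.06161.

\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model, Phys. Rev. Lett. \textbf{71}, 173 (1993).

\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Random matrices and complexity of spin glasses, Commun. Pure Appl. Math. \textbf{66}, 165 (2013).

\bibitem{AB} A. Auffinger and G. Ben Arous, Complexity of random smooth functions on the high-dimensional sphere, Ann. Probab. \textbf{41}, 4214 (2013).

\bibitem{FFR} G. Folena, S. Franz and F. Ricci-Tersenghi, Rethinking mean-field glassy dynamics and its relation with the energy landscape, Phys. Rev. X \textbf{10}, 031045 (2020).

\bibitem{Gardner} E. Gardner, Spin glasses with $p$-spin interactions, Nucl. Phys. B \textbf{257}, 747 (1985).

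\bibitem{SubagFRSB} E. Subag, Following the ground states of full-RSB spherical spin glasses, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).

\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, Commun. Pure Appl. Math. \textbf{78}, 60 (2025).

\bibitem{HSmulti} B. Huang and M. Sellke, Algorithmic threshold for multi-species spherical spin glasses, arXiv:2303.12172.

\bibitem{SubagTAP} E. Subag, Free energy landscapes in spherical spin glasses, Duke Math. J. \textbf{173}, 1291 (2024).

\bibitem{SubagGibbs} E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, Invent. Math. \textbf{210}, 135 (2017).

\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni, Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime, Commun. Pure Appl. Math. \textbf{73}, 1732 (2020).

\bibitem{AC} A. Auffinger and W.-K. Chen, On the energy landscape of spherical spin glasses, Adv. Math. \textbf{330}, 553 (2018).

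\bibitem{KDtop} J. Kent-Dobias, On the topology of solutions to random continuous constraint satisfaction problems, SciPost Phys. \textbf{18}, 158 (2025).

\bibitem{KDwalk} J. Kent-Dobias, Very persistent random walkers reveal transitions in landscape topology, arXiv:2505.16653.

\bibitem{HSlow} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427, Lemma 1.7.

\bibitem{ChenSen} W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, Commun. Math. Phys. \textbf{350}, 129 (2017).

\bibitem{JT} A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, Commun. Math. Phys. \textbf{352}, 979 (2017).

\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. \textbf{63}, 469 (1989).

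\bibitem{Sha} J.-P. Sha, $p$-convex Riemannian manifolds, Invent. Math. \textbf{83}, 437 (1986).

\bibitem{MP} J. Mallet-Paret, Negatively invariant sets of compact maps and an extension of a theorem of Cartwright, J. Differential Equations \textbf{22}, 331 (1976).

\bibitem{Gromov} M. Gromov, Isoperimetry of waists and concentration of maps, Geom. Funct. Anal. \textbf{13}, 178 (2003).

\bibitem{Memarian} Y. Memarian, On Gromov's waist of the sphere theorem, J. Topol. Anal. \textbf{3}, 7 (2011).

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001), p.~317.

\end{thebibliography}

\end{document}
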